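\documentclass[final]{siamart171218}
\usepackage{amsmath,amssymb}
\newsiamremark{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\im}{\operatorname{Im}}
\headers{Universality of Quadratic Systems}{Universality of Quadratic Systems}

\title{On the Universality of Single-Input Quadratic Systems for Local Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small-time local controllability (STLC) at an equilibrium is studied for single-input systems with quadratic drift, as a function of the constant control vector. For every $p$, one drift with rational coefficients is constructed, in a large dimension depending only on $p$, with the following property. On a suitable $p$-dimensional affine subspace of control vectors, those that give STLC form any prescribed $G_\delta$ set. No other sets can occur, even for continuous families of analytic control-affine systems with inputs in a cube. The drift can be chosen in the cyclic class of Mouyebe and Bloch or, alternatively, with a quadratic part that conserves energy and volume. Each of these two classes therefore contains the STLC problem for all polynomial control-affine systems with such inputs. For one drift, the control vector $(1,\theta,0,\dots,0)^T$ gives STLC exactly when $\theta$ is a Liouville number. Hence no criterion made of countably many rank conditions on Lie brackets characterizes STLC throughout either class.
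\end{abstract}

\section{Introduction}

Where to place an actuator is one of the first decisions in the design of a control system. For a linear plant a determinant settles the matter, and the control vectors that fail form an algebraic set. Much of geometric control theory has been a search for a nonlinear counterpart, with Lie brackets in place of the columns of the Kalman matrix. For the accessibility of analytic systems it was found by Sussmann and Jurdjevic \cite{SJ} and Krener \cite{Kr}. For small-time local controllability (STLC) there are sufficient conditions, such as those of Sussmann \cite{Su87} and Agrachev and Gamkrelidze \cite{AG}, and necessary ones, such as that of \cite{Su83}. Beauchard and Marbach have recently extended both lists considerably \cite{BM18,BM22,BMq,BMh}. Sontag \cite{So} and Kawski \cite{Ka} proved NP-hardness results for controllability, and Agrachev \cite{Ag} asked whether finitely many differentiations can recognize it. Computational hardness, however, leaves room for a characterization by a long, or even infinite, list of conditions.

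Systems with quadratic drift and constant control vectors are a natural place to look for one. They include many standard models, and their brackets are easy to compute. Jurdjevic and Kupka \cite{JK} treated polynomial systems, mainly of odd degree. Melody, Ba\c{s}ar and Bullo \cite{MBB} showed that a homogeneous quadratic system of dimension at least two is never STLC with one input. Aguilar \cite{Agu} and Krastanov and Nikolova \cite{KN} gave sufficient conditions for several inputs. Mouyebe and Bloch \cite{MB} allowed a linear part, and introduced a class of drifts that contains the Sprott system, the Lorenz system and the rigid body. For the Sprott system, and for the Lorenz system under a nondegeneracy assumption, they found that the control vectors failing to give STLC form a finite union of subspaces. They left open a general single-input criterion for their class, as well as criteria for higher ranks of underactuation.

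In this work we determine which sets can take the place of these subspace arrangements when the dimension is allowed to be large. First, we attach to each effectively given $G_\delta$ set a family of integral inequalities that tests membership in it. Next, we realize the integrand by a single-input quadratic system in which the point being tested appears only in the control vector. This leads to the main result, Theorem~\ref{thm:main}. For each $p$ there is one quadratic drift whose good control vectors cut out, on a family of parallel $p$-dimensional affine subspaces, exactly the $G_\delta$ subsets of $\R^p$. The drift may be taken in the class of \cite{MB}, or else with a conservative quadratic part. Finally, we deduce that these systems contain the general polynomial STLC problem, and that even infinitely many rank conditions cannot characterize their controllability.

Several ingredients are classical. We use the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Ma}, and we detect integers through the zeros of the sine, as did Richardson \cite{Ri} and Adler \cite{Ad}. Fast oscillations and weighted dilations are standard tools of the subject. The fact that only $G_\delta$ sets occur comes from Grasse's work on normal self-reachability \cite{Gr}, and the form of the main statement is modeled on Mn\"ev's universality theorem \cite{Mn}. It is also well known that a polynomial equation becomes quadratic when monomials are adjoined as new variables \cite{Ke}. That procedure confines the state to a submanifold and so destroys controllability. Section~\ref{sec:real} shows how to avoid this.

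\subsection{Setup and Notation}
A \emph{quadratic drift} on $\R^n$ is a vector field $f_0(x)=Lx+\Phi(x)$, where $L$ is linear and $\Phi$ is homogeneous of degree two. We call it
\begin{itemize}
\item \emph{cyclic} if $\Phi_i(x)=c_i\,x_{i+1}x_{i+2}$ with $c_i\in\{0,1\}$ and indices modulo $n$;
\item \emph{conservative} if $x^T\Phi(x)=0$ and $\operatorname{div}\Phi=0$ identically.
\end{itemize}
Cyclic drifts belong to the class of \cite{MB}, in which $\Phi_i$ may be any quadratic form in $x_{i+1},x_{i+2}$. The Lorenz system is conservative in this sense, and so is the rigid body in suitable coordinates. For $\theta\in\R^p$ with $1\le p<n$, we consider
\begin{align}\label{eq:sys}
\Sigma_\theta:\qquad \dot x=f_0(x)+u f_\theta,\qquad f_\theta=(1,\theta_1,\dots,\theta_p,0,\dots,0)^T,\qquad x(0)=0.
\end{align}

More generally, consider $\dot x=g_0(x)+\sum_i u_ig_i(x)$ with $g_0(0)=0$ and measurable controls $|u_i|\le1$. Let $\mathcal R(T)$ and $\mathcal R(\le T)$ be the sets reached from the origin at time $T$ and by time $T$. The system is \emph{locally strongly accessible} if $\mathcal R(T)$ has nonempty interior for all $T>0$. It is \emph{STLC} if $\mathcal R(\le T)$ is a neighborhood of the origin for all $T>0$. The \emph{STLC locus} of a family of systems is the set of parameters for which the system is STLC.

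In general STLC depends on the norm used to bound the control. Our systems will satisfy one of two extreme alternatives, which makes that choice irrelevant.

\begin{definition}
The system $\Sigma_\theta$ is \emph{smoothly STLC} if, for all $T,\varepsilon>0$ and $j\ge0$, the states reached at time $T$ by smooth controls with $\|u\|_{C^j}<\varepsilon$ contain a neighborhood of the origin. It is \emph{obstructed} if there are $T_0,\varrho>0$ and an open ray from the origin with the following property: no trajectory of duration at most $T_0$ that stays in $\{|x|\le\varrho\}$ ends on the ray, whatever the size of its integrable control.
\end{definition}

A smoothly STLC system is STLC for every positive bound on $|u|$. An obstructed system is STLC for none.

A set is $G_\delta$ if it equals $\bigcap_{N\ge1}U_N$ with each $U_N$ open. It is an \emph{effective} $G_\delta$ if moreover an algorithm lists pairs $(N,B)$, where $B$ is an open box with rational vertices, and $U_N$ is the union of the boxes listed with $N$. We write $\partial=d/dt$, and $P^\pm=\max(\pm P,0)$.

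\subsection{A Guiding Example}\label{sec:lorenz}
Consider the Lorenz system actuated in its second equation:
\[
\dot x=\sigma(y-x),\qquad \dot y=\rho x-y-xz+u,\qquad \dot z=xy-\beta z .
\]
For $\beta=2\sigma$, the quantity $e=z-x^2/(2\sigma)$ satisfies $\dot e=-\beta e$ for every control. The invariant paraboloid $e=0$ is classical for the free system \cite{Ku}. Thus the third equation computes a square, and any error in the computation obeys a linear equation.

We will connect many such equations in order to evaluate a polynomial. Each gets its own damping rate, so that one scalar signal can steer all the errors.

\begin{remark}
In this example $\e_2$, $L\e_2$ and $\Phi(\e_1+\e_2)$ span $\R^3$, yet the paraboloid cannot be left. So the subspace condition of \cite[Theorem 2.8]{MB} does not always imply accessibility when $L\ne0$. We do not use that theorem, and we prove accessibility directly.
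\end{remark}

\section{An Integral Inequality that Tests Membership in a Set}\label{sec:test}

Fix an effective $G_\delta$ set $G=\bigcap_NU_N\subseteq\R^p$. We begin with the only result from logic that the construction needs.

\begin{theorem}[Davis--Putnam--Robinson--Matiyasevich \cite{Ma}]\label{thm:dprm}
Every recursively enumerable subset of $\Z^j$ is the projection, onto the first $j$ coordinates, of the set of integer zeros of a polynomial with integer coefficients.
\end{theorem}

Let $\mathcal A$ be the set of $(N,q,a)\in\Z\times\Z\times\Z^p$ with $N,q\ge1$ such that, for each $N'\le N$, the closed ball of center $a/q$ and radius $2p/q$ lies in a box listed with $N'$. This set is recursively enumerable. Taking $q$ large and $a$ nearest to $q\theta$ gives the first property below. Taking $N_0$ with $\theta\notin U_{N_0}$ gives the second.
\begin{itemize}
\item[(A1)] If $\theta\in G$, then for each $N\ge1$ there is $(N,q,a)\in\mathcal A$ with $|q\theta-a|\le p$.
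\item[(A2)] If $\theta\notin G$, there is $N_0$ such that no $(N,q,a)\in\mathcal A$ has both $N\ge N_0$ and $|q\theta-a|\le2p$.
\end{itemize}
Let $\mathcal D(\nu_1,\dots,\nu_r)$ be a polynomial given by Theorem~\ref{thm:dprm} for $\mathcal A$. Thus $\nu_1$, $\nu_2$ and $\nu'=(\nu_3,\dots,\nu_{p+2})$ play the roles of $N$, $q$ and $a$. We set $\nu_0=1$, $k=\deg\mathcal D+3$ and $m=4r+5$.

\paragraph{The Test Polynomial}
Let $w,v_1,\dots,v_m$ be real functions of time. Put $\psi_i=\pi_i(\partial)w$ for $1\le i\le p$, where the $\pi_i$ are polynomials with $\pi_i(0)=1$ that will be chosen in section~\ref{sec:real}. Where $w\ne0$, define
\[
\eta_j=v_j/w^{2j+1}\quad(1\le j\le m),\qquad \hat\theta_i=\theta_i\psi_i/w\quad(1\le i\le p).
\]
We name the $m$ components of $\eta$ as follows: $s$, $b$, $\nu_1,\dots,\nu_r$, $h_0,\dots,h_r$, and the real and imaginary parts of complex variables $\zeta_0,\dots,\zeta_r$. For $1\le j\le r$ let
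\[
\Gamma_j=(1+\nu_j^2)(\im\zeta_0)^2-(\im\zeta_j)^2-h_j^2 .
\]
The \emph{residual} $R$ is the vector whose components are
\begin{align*}
&\dot w/w,\qquad \dot s-\nu_1,\qquad \mathcal D(\nu),\qquad |\nu_2\hat\theta-\nu'|^2+h_0^2-p^2,\\
&\dot\zeta_j-\mathrm i\,\nu_1\nu_j\zeta_j,\qquad |\zeta_j|^2-1\qquad(0\le j\le r),\\
&\dot\nu_j,\qquad \Gamma_j,\qquad \dot\Gamma_j\qquad(1\le j\le r),\\
&\psi_i/w-1\qquad(1\le i\le p).
\end{align*}
When $R=0$, the variable $s$ is a clock of speed $\nu_1$, and $\zeta_j$ turns $\nu_j$ times as fast as $\zeta_0$. The constraint $\Gamma_j=0$ makes $\im\zeta_j$ vanish whenever $\im\zeta_0$ does. Over a full turn this forces $\nu_j$ to be an integer. We define
\begin{align}\label{eq:P}
P=w^{2D}(81-s^2)^2\Big[(2+|\nu|^2)^{2k}|R|^2-b^2(1-s^2-b^2)\Big].
\end{align}
Only powers of $w$ occur in denominators. We can therefore fix an integer $D$, with $2D>2m+1$, for which $P$ is a polynomial divisible by $w$ in the quantities
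\begin{align}\label{eq:args}
w,\quad \dot w,\quad \psi_i,\quad \theta_i\psi_i,\quad v_j,\quad \dot v_j .
\end{align}
This polynomial has integer coefficients, which depend neither on $\theta$ nor on the $\pi_i$. The \emph{dilation} $(w,v_j)\mapsto(\lambda w,\lambda^{2j+1}v_j)$ multiplies it by $\lambda^{2D}$. In particular, its monomials have ordinary degree between $2$ and $2D$.

A \emph{positive} (respectively \emph{negative}) \emph{pulse} is a smooth compactly supported curve $(w,v)$ with $\int|P|\,dt\le2$ and $\int P\,dt=1$ (respectively $-1$).

\begin{lemma}\label{lem:pulse}
Every nonempty open interval supports a positive pulse. If $\theta\in G$, it also supports a negative pulse.
\end{lemma}

\begin{proof}
Take $v=0$ and $w\not\equiv0$. Then $b=s=0$ and $|R|\ge1$ where $w\ne0$. So $P\ge0$ and $P\not\equiv0$, and a dilation gives a positive pulse.

Now let $\theta\in G$, and choose $N$ such that $18/N$ is less than the length of the interval. By (A1) there is $\nu\in\Z^r$ with $\mathcal D(\nu)=0$, $\nu_1=N$ and $|\nu_2\theta-\nu'|\le p$. Keep $\nu$ constant, and let the other components of $\eta$ be the following functions of $s$:
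\begin{gather*}
\zeta_j=e^{\mathrm i\nu_js},\qquad h_0=\big(p^2-|\nu_2\theta-\nu'|^2\big)^{1/2},\\
h_j=\sin s\,\Big(1+\nu_j^2-\frac{\sin^2\nu_js}{\sin^2s}\Big)^{1/2}\qquad(1\le j\le r).
\end{gather*}
These are smooth, because $\sin\nu_js/\sin s$ is smooth and bounded by $|\nu_j|$. Let $b(s)$ be a nonzero smooth function supported in $|s|<1/2$, with $|b|\le1/2$.

Let $s(t)$ be a ramp that equals $-9$ at first, rises with slope $N$ on a compact subinterval, and equals $9$ afterwards. Take $w$ smooth, compactly supported in the interval, and equal to $1$ near that subinterval. Put $v_j=w^{2j+1}\eta_j$. During the rise $\psi_i=1$ and $R=0$, so that $P\le0$ and $P\not\equiv0$. Elsewhere $P=0$.

Round off the two corners of the ramp on intervals of length $\varepsilon$, keeping $\dot s$ bounded. This changes $P$ by $O(\varepsilon)$ in $L^1$. For small $\varepsilon$ we get $\int P<0$ and $\int|P|\le2|\int P|$, and a dilation gives a negative pulse.
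\end{proof}

\begin{lemma}\label{lem:ineq}
Let $\theta\notin G$. There is $T_0>0$ such that
\[
\int_0^TP^+dt\ \ge\ 4\int_0^TP^-dt
\]
whenever $T\le T_0$, the functions $w,v_j$ are $C^1$ on $[0,T]$, the $\psi_i$ are continuous, and $w(T)=0$.
\end{lemma}

\begin{proof}
We assume $T\le1$. All constants below depend only on $\theta$ and on the polynomial $P$. Let $I(t)=\int_0^t(P^+-4P^-)$. We first show that if $T$ is small, then each $t_0$ with $P(t_0)<0$ is followed by a time $t_1$ with $I(t_1)>I(t_0)$.

Put $\bar\nu=\nu(t_0)$, $\Lambda=2+|\bar\nu|^2$ and $\delta=\Lambda^{-k}\le1/8$. By (\ref{eq:P}),
\[
w(t_0)\ne0,\qquad |s(t_0)|<1,\qquad |R(t_0)|<\delta .
\]
Let $t_1$ be the first time $t>t_0$ at which
\begin{align}\label{eq:stop}
\int_{t_0}^t|R|=\delta\qquad\text{or}\qquad|s(t)-s(t_0)|=7.
\end{align}
Since $w(T)=0$ and $\dot w/w$ is a component of $R$, this time exists and precedes the next zero of $w$. On $J=[t_0,t_1]$, with $\tau=\bar\nu_1(t-t_0)$, we have
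\begin{align}\label{eq:frozen}
|\nu-\bar\nu|\le\delta,\quad \Big|\log\frac{w}{w(t_0)}\Big|\le\delta,\quad |s-s(t_0)-\tau|\le2\delta,\quad |\Gamma_j|\le2\delta .
\end{align}

Suppose that the second alternative in (\ref{eq:stop}) holds at $t_1$. Then $\tau$ sweeps an interval of length at least $7-2\delta>2\pi$. Hence $|\bar\nu_1|\ge6/T$ and $\Lambda\ge36/T^2$. We have $|\zeta_j(t_0)|=1+O(\delta)$, and $\nu_1\nu_j=\bar\nu_1\bar\nu_j+O(\Lambda\delta)$ on $J$. Variation of constants therefore gives real numbers $\alpha_j$ with
\[
\im\zeta_j=\sin(\bar\nu_j\tau+\alpha_j)+O(\Lambda\delta)\quad\text{on }J,\qquad0\le j\le r .
\]
The swept interval contains two zeros of $\sin(\tau+\alpha_0)$ at distance $\pi$. At both of them, the bound on $\Gamma_j$ yields
\[
(\im\zeta_j)^2\le(1+\nu_j^2)(\im\zeta_0)^2+2\delta=O(\Lambda^3\delta^2+\delta)=O(\delta).
\]
So at both points $\bar\nu_j\tau+\alpha_j$ is within $O(\delta^{1/2})$ of $\pi\Z$. Subtracting, we find $\nu^*\in\Z^r$ with $|\bar\nu-\nu^*|=O(\delta^{1/2})$. The bound on $R(t_0)$ gives $|\hat\theta(t_0)-\theta|=O(\delta)$, and then
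\begin{gather*}
|\mathcal D(\nu^*)|=O\big(\Lambda^{(\deg\mathcal D)/2}\delta^{1/2}\big)=O(\Lambda^{-3/2}),\\
|\nu_2^*\theta-(\nu^*)'|\le p+O(\delta^{1/2}).
\end{gather*}
For small $T$ the integer $\mathcal D(\nu^*)$ must vanish, and the last bound is at most $2p$. Thus $(\nu_1^*,\nu_2^*,(\nu^*)')\in\mathcal A$. In particular $\nu_1^*$ is positive, so $\nu_1^*\ge6/T-1\ge N_0$. This contradicts (A2).

For small $T$ we therefore have $\int_J|R|=\delta$, and so $\int_J|R|^2\ge\delta^2/T$. Let $W=w^{2D}(81-s^2)^2$. On $J$ we have $|s|\le8$. By (\ref{eq:frozen}), $W$ is comparable to $W(t_0)$ there, and $2+|\nu|^2$ is comparable to $\Lambda$. Since $P^-\le W$,
\[
P^+-4P^-=P-3P^-\ge W\big[(2+|\nu|^2)^{2k}|R|^2-4\big].
\]
It follows that $I(t_1)-I(t_0)\ge W(t_0)(c/T-CT)$ with constants $c,C>0$. This is positive for small $T$, as claimed.

Suppose finally that $I(T)<0$. The function $I$ is $C^1$, so by Sard's theorem it has a regular value $\gamma\in(I(T),0)$. Let $t_0$ be the last time at which $I=\gamma$. Then $I<\gamma$ after $t_0$, and $\dot I(t_0)<0$. Thus $P(t_0)<0$, which contradicts the claim.
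\end{proof}

\section{Realization by Quadratic Systems}\label{sec:real}

We first generate all the functions $w,v_j$ from one input. Put $d=2D+2$, $\ell=2dp$, and
\[
\chi_i(X)=(X+i)^{2d},\qquad \chi=\chi_1\cdots\chi_p,\qquad \kappa_i=(\chi/\chi_i)(0),\qquad \pi_i=\frac{\chi}{\kappa_i\chi_i}.
\]
The \emph{model system} is
\begin{align}\label{eq:model}
\chi(\partial)w=u,\qquad v_j^{(d)}=\phi^{2j+1}\quad(1\le j\le m),\qquad\text{where }\phi=w^{(\ell-d)} .
\end{align}
Its state $\xi$ consists of $w,\dots,w^{(\ell-1)}$ and of $v_j,\dots,v_j^{(d-1)}$ for each $j$. The quantities (\ref{eq:args}), together with $\phi$, will be called \emph{signals}. For fixed $\theta$ they are linear functions of $\xi$, so $P$ is a polynomial in $\xi$.

\begin{proposition}\label{prop:real}
There is a quadratic drift with rational coefficients, which may be chosen cyclic or may be chosen conservative, with the following property. For every $\theta\in\R^p$, a polynomial diffeomorphism $x\mapsto(\xi,E)$ fixing the origin transforms $\Sigma_\theta$ into
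\begin{align}\label{eq:nf}
\begin{split}
&\chi(\partial)w=u,\qquad v_j^{(d)}=\phi^{2j+1}+C_jE\quad(1\le j\le m),\\
&\dot E=\big(A+B(\xi,E)\big)E+\big(P(\xi)+S(\xi)\big)\e+\rho(\xi).
\end{split}
\end{align}
Here $\e$ is the first basis vector, $A$ and the $C_j$ are constant, and $B,S,\rho$ are polynomial. Moreover:
\begin{enumerate}
\item $B(0,0)=0$, and $(A,\e)$ satisfies the Kalman rank condition;
\item $S\ge0$, and near the origin $S=O(|\xi|^{2D+2})$ and $|\rho|=O(|\xi|\,S)$;
\item the components of $\xi$, and $y=\e^TE$, are among the original coordinates $x_i$.
\end{enumerate}
\end{proposition}

\begin{proof}
The coordinates are $\xi$, a scalar $y$, and auxiliary variables introduced in succession. Each auxiliary variable $z$ has a \emph{nominal value} $\bar z$, which is a polynomial in $(\xi,\theta)$ vanishing at $\xi=0$. Its \emph{error} is $z-\bar z$. Each component of $\xi$ is its own nominal value.

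A polynomial $H(\xi,\theta)$ is \emph{available} if it is a rational linear combination of the nominal values introduced so far. We then write $\langle H\rangle$ for one such combination of the coordinates themselves. This linear form does not involve $\theta$, and $\langle H\rangle-H$ is linear in the errors. If $H$ does not involve the top variables $w^{(\ell-1)}$ and $v_j^{(d-1)}$, its time derivative is again a polynomial in $(\xi,\theta)$, which we denote by $H'$. Each damping rate $\mu$ below is an integer greater than $p$, and different variables receive different rates.

\emph{The parameters.} For $1\le i\le p$, introduce $2d$ variables forming the companion system of
\[
\chi_i(\partial)z=\theta_iu .
\]
Their nominal values are $\theta_i\kappa_i\psi_i^{(a)}$ for $0\le a<2d$. Since $\chi_i(\partial)(\kappa_i\psi_i)=u$, their errors obey the unforced companion system of $\chi_i$. The parameter $\theta$ appears in no other equation. Listing first $w^{(\ell-1)}$ and then the top variables of these $p$ blocks, we obtain the control vector $f_\theta$.

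Let $\mathcal P(a,c)$ be the space of rational polynomials, without constant term and of degree at most $a$, in the signals and their derivatives up to order $c$. At this stage $\mathcal P(1,d-2)$ is available.

\emph{Copies.} If $H$ and $H'$ are available, a \emph{copy} of $H$ is a new variable with nominal value $H$ and equation
\begin{align}\label{eq:copy}
\dot z=-\mu z+\langle H'+\mu H\rangle .
\end{align}
The derivative of its error $e$ is $-\mu e$ plus a linear combination of earlier errors.

\emph{The cyclic case.} Suppose that $H,H',H''$ are available. Choose a rate $\mu$. Introduce a new copy $z_1$ of $H$, a new copy $z_2$ of $2H'+\mu H$, and a variable $z$ with nominal value $H^2$ and equation
\begin{align}\label{eq:square}
\dot z=-\mu z+z_1z_2 .
\end{align}
This is the third Lorenz equation of section~\ref{sec:lorenz}. The three errors satisfy
\[
\dot e=-\mu e+\bar z_1e_2+\bar z_2e_1+e_1e_2 .
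\]
Now $H^2$ is available. By polarization, if $\mathcal P(a,c+2)$ is available, then finitely many such steps make $\mathcal P(2a,c)$ available. After $D$ rounds $\mathcal P(2^D,0)$ is available, and it contains $P$ and all the $\phi^{2j+1}$. The nominal values used in these rounds involve derivatives of the signals of order at most $d-3$, and hence no top variable. We complete the system by
\[
\chi(\partial)w=u,\qquad v_j^{(d)}=\langle\phi^{2j+1}\rangle,\qquad \dot y=\langle P\rangle .
\]
The only nonlinear terms are those in (\ref{eq:square}), and the triples $(z,z_1,z_2)$ are disjoint. Listing each triple consecutively makes the drift cyclic. In this case $S=0$ and $\rho=0$.

\emph{The conservative case.} Let $\sigma=(\sigma_1,\sigma_2,\dots)$ be the list of signals, and let $K=2D+2$. For each multi-index $\alpha$ with $1\le|\alpha|\le K$, introduce $z_\alpha$ with nominal value $\sigma^\alpha$. Those with $|\alpha|=1$ are copies. For $|\alpha|\ge2$ and $\alpha_i>0$, introduce also $z_{\alpha,i}$ with nominal value
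\[
H_{\alpha,i}=\alpha_i\big(\sigma_i'+\mu_\alpha\sigma_i/|\alpha|\big).
\]
With $1_i$ the $i$th unit multi-index, the equations are
\begin{align*}
\dot z_\alpha&=-\mu_\alpha z_\alpha+\sum_{i:\,\alpha_i>0}z_{\alpha-1_i}\,z_{\alpha,i},\\
\dot z_{\alpha,i}&=-\mu_{\alpha,i}z_{\alpha,i}+\langle H_{\alpha,i}'+\mu_{\alpha,i}H_{\alpha,i}\rangle-z_{\alpha-1_i}\,z_\alpha+z_{2\alpha-1_i}.
\end{align*}
The bracket uses only $\xi$ and the parameter blocks. The last term is omitted when $2|\alpha|-1>K$. The equations for $w$ and $v_j$ are as before, and
\[
\dot y=\langle P+S\rangle,\qquad S=\sum_i\sigma_i^K .
\]

The quadratic part is a sum of Lorenz nonlinearities $(0,-x_1x_3,x_1x_2)$, one on each triple of distinct coordinates $(z_{\alpha-1_i},z_{\alpha,i},z_\alpha)$. Hence the drift is conservative. The nominal values satisfy the first equation exactly, because
\[
\sum_i\sigma^{\alpha-1_i}H_{\alpha,i}=(\sigma^\alpha)'+\mu_\alpha\sigma^\alpha .
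\]
They satisfy the second exactly when its last term is present. Otherwise they miss it by a monomial in $\sigma$ of degree greater than $K$. These monomials make up $\rho$. Since $K$ is even, they are $O(|\xi|\,S)$ near the origin.

\emph{Steering the errors.} In both cases let $e$ now be the vector of all errors. In the conservative case, list the $z_\alpha$ before the $z_{\alpha,i}$. The linear part $A_0$ of the equation for $e$ is then block triangular and independent of $\theta$. Its diagonal blocks are the companion matrices of the $\chi_i$ and the numbers $-\mu$.

Each block has a cyclic vector, and their spectra are pairwise disjoint. So $A_0$ has a cyclic vector $\mathbf c$, which we may take rational. As the last step of the construction, add the linear term $y\,\mathbf c$ to the equations of the auxiliary variables. This does not alter $\Phi$.

With $E=(y,e)$ we obtain (\ref{eq:nf}), where
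\[
A=\begin{bmatrix}0&*\\ \mathbf c&A_0\end{bmatrix}.
\]
The term $BE$ collects the products of an error with a nominal value or with another error. A left eigenvector of $A$ annihilating $\e$ would give a left eigenvector of $A_0$ annihilating $\mathbf c$. There is none, so $(A,\e)$ is controllable by the Hautus test.
\end{proof}

\section{Small Time Local Controllability}

We now analyze the systems $\Sigma_\theta$ given by Proposition~\ref{prop:real}, starting with the obstruction.

\begin{lemma}\label{lem:obstr}
If $\theta\notin G$, then $\Sigma_\theta$ is obstructed.
\end{lemma}

\begin{proof}
Consider a trajectory on $[0,T]$ with $|x|\le\varrho\le1$ and $w(T)=0$. Along it $A+B$ is bounded by a constant, so its transition matrix satisfies $M(T,t)=I+O(T)$. For small $T$ we thus have $\frac12\le\e^TM(T,t)\e\le2$. Variation of constants in (\ref{eq:nf}) gives
\[
y(T)\ \ge\ \int_0^T\Big(\frac12P^+-2P^-\Big)dt+\int_0^T\Big(\frac12-C\varrho\Big)S\,dt .
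\]
For small $T$ and $\varrho$ both integrals are nonnegative, the first by Lemma~\ref{lem:ineq}. Hence no such trajectory ends on the negative $y$-axis.
\end{proof}

The next lemma shows that the odd powers of $\phi$ can imitate independent inputs.

\begin{lemma}\label{lem:osc}
Let $g^z=(g_0^z,\dots,g_m^z)\in C^\infty([0,T];\R^{m+1})$ depend continuously on a parameter $z$ in a compact set, and let $\varepsilon>0$. There are functions $\phi^z\in C^\infty[0,T]$, depending continuously on $z$, which vanish near $0$, agree with $g_0^z$ near $T$, and satisfy
\[
\Big|\int_0^t\big((\phi^z)^{2j+1}-g_j^z\big)\Big|\le\varepsilon\qquad(0\le t\le T,\ 0\le j\le m).
\]
\end{lemma}

\begin{proof}
Fix a nonzero smooth bump $\beta\ge0$, and $2(m+1)$ distinct centers in $(0,1)$. For $0\le i\le m$, place one rescaled bump of height factor $a(i+1)$ and width factor $\tau+\tau_i$. Place another of height factor $-a(i+1)$ and width factor $\tau-\tau_i$. For a small fixed $\tau$ and $|\tau_i|\le\tau/2$, the supports are disjoint and lie in a fixed compact subset of $(0,1)$. The sum $\varphi$ of these bumps satisfies
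\[
\int_0^1\varphi^{2j+1}=2a^{2j+1}\Big(\int\beta^{2j+1}\Big)\sum_{i=0}^m(i+1)^{2j+1}\tau_i .
\]
The matrix $\big((i+1)^{2j+1}\big)$ is invertible by Vandermonde's formula. So if $a$ is large, these $m+1$ moments can be prescribed in any given bounded set, and the $\tau_i$ depend linearly on them. Fix $a$ for a ball containing all values of the $g^z$.

Divide $[0,T]$ into $Z$ equal cells. On each cell put a rescaled function $\varphi$ whose moments are the averages of $g^z$ over that cell. The integrals in the statement then vanish at the ends of the cells, and are $O(1/Z)$ in between. Finally, add $g_0^z$ times a cutoff with values in $[0,1]$, supported in the last cell and equal to $1$ near $T$. This contributes another $O(1/Z)$, and we take $Z$ large.
\end{proof}

\begin{lemma}\label{lem:ctrl}
The system $\Sigma_\theta$ is locally strongly accessible for every $\theta$. It is smoothly STLC if $\theta\in G$.
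\end{lemma}

\begin{proof}
Fix $T>0$, and suppose first that $\theta\in G$. For smooth curves $(w,v)$ on $[0,T]$ that vanish near $0$, put
\[
F[w,v]=\Big(\xi(T),\ \int_0^Te^{(T-t)A}\e\,P\,dt\Big).
\]

\emph{Step 1: unconstrained curves.} Since $(A,\e)$ is controllable, there are distinct times $t_i\in(0,T)$ for which the vectors $\mathbf b_i=e^{(T-t_i)A}\e$ form a basis. By Lemma~\ref{lem:pulse}, choose a pulse of each sign in a short interval around each $t_i$. Because $\int|P|\le2$, their contributions $\mathbf b_i^\pm$ to the second component of $F$ tend to $\pm\mathbf b_i$ as the intervals shrink.

Given $z=(\xi^*,\sum_ic_i\mathbf b_i)$, define $(w^z,v^z)$ as follows. Near $t_i$, use the pulse with the sign of $c_i$, dilated by $|c_i|^{1/(2D)}$. On a final interval, disjoint from the others, use a curve that depends linearly on $\xi^*$ and has $\xi(T)=\xi^*$. Elsewhere use zero. These curves depend continuously on $z$ in $C^\infty$, and
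\begin{align}\label{eq:F0}
F_0(z):=F[w^z,v^z]=\Big(\xi^*,\ \sum_i|c_i|\,\mathbf b_i^{\operatorname{sgn}c_i}+Q(\xi^*)\Big).
\end{align}
Here $Q$ is a polynomial with $Q(\xi^*)=O(|\xi^*|^2)$. Choose the intervals short, and then $\varrho>0$ small. We get $|F_0(z)-z|\le\varrho/4$ for $|z|\le\varrho$.

\emph{Step 2: the model system.} Apply Lemma~\ref{lem:osc} on this ball, with
\[
g_0^z=(w^z)^{(\ell-d)},\qquad g_j^z=(v_j^z)^{(d)}\quad(1\le j\le m).
\]
Integrate $w^{(\ell-d)}=\phi^z$ and $v_j^{(d)}=(\phi^z)^{2j+1}$ from zero initial data, and set $u^z=\chi(\partial)w$. This is a trajectory of (\ref{eq:model}) from the origin, and $z\mapsto u^z\in C^\infty[0,T]$ is continuous.

The derivatives of $w$ of order less than $\ell-d$, and those of $v_j$ of order less than $d$, are uniformly within $O(\varepsilon)$ of those of $w^z$ and $v_j^z$. The polynomial $P$ involves no other derivatives, since $\psi_i$ has order $\ell-2d$. The remaining components of $\xi(T)$ are exact, because $\phi^z=g_0^z$ near $T$. Thus $F_1(z):=F[w,v]$ is uniformly as close to $F_0(z)$ as we wish. We fix $\varepsilon$ so that $|F_1-F_0|\le\varrho/8$.

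\emph{Step 3: the quadratic system.} Drive (\ref{eq:nf}) with the control $\lambda u^z$, where $\lambda>0$. Divide $w$ by $\lambda$, $v_j$ by $\lambda^{2j+1}$, and $E$ by $\lambda^{2D}$. In the rescaled equations, the terms containing $C_j$, $B$, $S$ and $\rho$ carry positive powers of $\lambda$. This follows from $2D>2m+1$ and from Proposition~\ref{prop:real}.

At $\lambda=0$ the rescaled system is (\ref{eq:model}) together with $\dot E=AE+P\e$, and its endpoint is $F_1(z)$. By continuous dependence on parameters, for all small $\lambda$ the rescaled endpoint is a continuous function of $z$ within $\varrho/2$ of the identity. By Brouwer's theorem its image contains the ball of radius $\varrho/2$. Undoing the scaling, we reach a neighborhood of the origin. As $\lambda\to0$, the controls $\lambda u^z$ tend to zero in every $C^j$ norm, uniformly in $z$. So $\Sigma_\theta$ is smoothly STLC.

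For arbitrary $\theta$, use only positive pulses, and let $z$ range over a closed ball on which all $c_i>0$. For short intervals the $\mathbf b_i^+$ form a basis, so (\ref{eq:F0}) is the restriction of a diffeomorphism. By Brouwer's theorem, every continuous map sufficiently close to it on that ball has an image with nonempty interior. Steps 2 and 3 provide such a map, with controls bounded by $1$.
\end{proof}

Proposition~\ref{prop:real} and Lemmas~\ref{lem:obstr} and~\ref{lem:ctrl} together prove the following theorem.

\begin{theorem}\label{thm:eff}
Let $G\subseteq\R^p$ be an effective $G_\delta$ set. There are a dimension $n$ and a quadratic drift on $\R^n$ with rational coefficients such that $\Sigma_\theta$ is locally strongly accessible for all $\theta$, smoothly STLC for $\theta\in G$, and obstructed for $\theta\notin G$. The drift may be chosen cyclic, or it may be chosen conservative.
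\end{theorem}

We turn to the converse. A \emph{continuous analytic family} is a family of systems $\dot x=g_0^\theta(x)+\sum_iu_ig_i^\theta(x)$, indexed by $\theta\in\R^p$, with $|u_i|\le1$ and $g_0^\theta(0)=0$. The fields are real-analytic in $x$ on a fixed neighborhood of the origin. They and their first $x$-derivatives are jointly continuous in $(x,\theta)$.

A piecewise constant control is \emph{normal} if its endpoint, as a function of the positive durations of its pieces, has surjective differential. We recall two classical facts.
\begin{itemize}
\item An analytic STLC system satisfies the Lie algebra rank condition at the origin \cite{SJ,Su87}.
\item From any point where that condition holds, the system and its time reversal have normal controls of arbitrarily short duration \cite{Kr}.
\end{itemize}
The characterization of STLC in the next proof is due to Grasse \cite{Gr}. We include the short argument.

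\begin{proposition}\label{prop:gdelta}
The STLC locus of a continuous analytic family is a $G_\delta$ set.
\end{proposition}

\begin{proof}
Let $U_N$ be the set of $\theta$ for which a normal control of duration less than $1/N$ steers the origin to itself. It is open by the implicit function theorem. A submersion is open, so each $\theta\in\bigcap_NU_N$ gives an STLC system.

Conversely, suppose that the system is STLC, and let $3T<1/N$. Choose an open neighborhood $V\subseteq\mathcal R(\le T)$ of the origin on which the rank condition holds. A short normal control of the reversed system yields a nonempty open set $V'\subseteq V$. Its points can be steered to the origin in time at most $T$ by piecewise constant controls.

Piecewise constant controls are $L^1$-dense, so one of them steers the origin into $V'$ in time at most $T$. Follow it by a normal control so short that the state stays in $V'$, and then return to the origin. The concatenation is normal, because flows are local diffeomorphisms. Hence $\theta\in U_N$.
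\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every $p\ge1$ there are a dimension $n$ and a quadratic drift $f_0$ on $\R^n$ with rational coefficients such that the following are equivalent for every set $G\subseteq\R^p$:
\begin{enumerate}
\item $G$ is a $G_\delta$ set;
\item for some $\omega\in[0,1]$, $G$ is the STLC locus of the family
\begin{align}\label{eq:univ}
\dot x=f_0(x)+u\,(1,\theta_1,\dots,\theta_p,\omega,0,\dots,0)^T,\qquad\theta\in\R^p;
\end{align}
\item $G$ is the STLC locus of a continuous analytic family, in any dimension and with any number of inputs.
\end{enumerate}
The drift may be chosen cyclic, or it may be chosen conservative. Every system \textnormal{(\ref{eq:univ})} is locally strongly accessible, and is either smoothly STLC or obstructed.
\end{theorem}

\begin{proof}
We use the usual construction of a universal $G_\delta$ set. Enumerate the rational open boxes of $\R^p$ computably as $B_1,B_2,\dots$. Let $\iota$ be a computable bijection from pairs of positive integers to the nonnegative integers. Let $\Omega_i$ be the set of $\omega$ for which the fractional part of $4^i\omega$ lies in $(1/2,1)$. Then
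\[
\mathcal G=\bigcap_{N\ge1}\ \bigcup_{j\ge1}B_j\times\Omega_{\iota(N,j)}
\]
is an effective $G_\delta$ subset of $\R^{p+1}$. Let $f_0$ be the drift given by Theorem~\ref{thm:eff} for $\mathcal G$.

Suppose that $G=\bigcap_NU_N$ with $U_N$ open. Put $\epsilon_{\iota(N,j)}=2$ if $B_j\subseteq U_N$, and $\epsilon_{\iota(N,j)}=1$ otherwise. The number $\omega=\sum_{i\ge0}\epsilon_i4^{-i-1}$ lies in $\Omega_i$ exactly when $\epsilon_i=2$. Hence $G=\{\theta:(\theta,\omega)\in\mathcal G\}$, and the first statement implies the second. The second is a special case of the third. The third implies the first by Proposition~\ref{prop:gdelta}.
\end{proof}

\begin{remark}\label{rem:rank}
Adding unused copies (\ref{eq:copy}) of $w$, before choosing $\mathbf c$, raises the dimension by any amount. Adjoining decoupled equations $\dot x_j=u_j$ raises the number of inputs without changing the STLC locus. So for each $p$, every $G_\delta$ locus occurs in both classes for every number of inputs and every sufficiently large rank of underactuation.
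\end{remark}

\section{Applications: Polynomial Systems and Bracket Criteria}

The first application shows that restricting to one input, a constant control vector and a quadratic drift does not simplify the STLC problem.

\begin{corollary}\label{cor:univ}
Fix a state dimension, a number of inputs and a degree. Consider the polynomial control-affine systems of that format, with $|u_i|\le1$ and drift vanishing at the origin. Identify each with its coefficient vector $\theta\in\R^p$. There are one quadratic drift, cyclic or conservative as desired, and one number $\omega$ such that the system $\theta$ is STLC if and only if \textnormal{(\ref{eq:univ})} is STLC.
\end{corollary}

\begin{proof}
These systems form a continuous analytic family, and Theorem~\ref{thm:main} applies.
\end{proof}

The second application concerns the form that a criterion could take. Recall that $\theta$ is a Liouville number if for every $N$ there are integers $a$ and $q\ge2$ with $0<|\theta-a/q|<q^{-N}$.

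\begin{corollary}\label{cor:liou}
There is a quadratic drift with rational coefficients, cyclic or conservative as desired, for which $(1,\theta,0,\dots,0)^T$ gives STLC if and only if $\theta$ is a Liouville number. For this drift, the set of all control vectors in $\R^n$ that give STLC
\begin{enumerate}
\item does not belong to the $\sigma$-algebra generated by the real algebraic sets;
\item is not a finite Boolean combination of countable unions of semialgebraic sets;
\item is not a countable union of closed sets.
\end{enumerate}
\end{corollary}

\begin{proof}
The Liouville numbers form an effective $G_\delta$ set $G$, so Theorem~\ref{thm:eff} gives the drift. Each of the three kinds of description is inherited by restriction to a line. It is therefore enough to exclude them for $G$. This set is comeager and has measure zero, so both it and its complement are uncountable in every interval.

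An algebraic subset of a line is finite or is the whole line. So each member of the generated $\sigma$-algebra is countable or has countable complement. This proves the first assertion.

A countable union of semialgebraic subsets of a line is a countable union of points and intervals. Every interval therefore has a subinterval that this union either contains or meets in a countable set. Applying this finitely many times, we find an interval in which a given Boolean combination is countable or has countable complement. This proves the second assertion.

Finally, a countable union of closed null sets is meager, and $G$ is not.
\end{proof}

\begin{remark}
For a fixed drift, the value at the origin of each Lie bracket is a polynomial in the control vector. The first assertion thus excludes every criterion assembled from rank conditions on brackets by negations and countably many conjunctions and disjunctions. The second allows polynomial inequalities and real quantifiers within each condition. It shows that no countable list of such sufficient conditions detects all the STLC cases, and that no countable list of such necessary conditions detects all the others. These lists are not assumed to be computable.
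\end{remark}

Restricting to integer control vectors gives a computational consequence.

\begin{corollary}
There is a quadratic drift with rational coefficients, cyclic or conservative as desired, such that for every integer $j\ge1$ the vector $(1,j,0,\dots,0)^T$ gives STLC exactly when the $j$th Turing machine halts on all inputs. For this drift, neither the good nor the bad integer control vectors are recursively enumerable.
\end{corollary}

\begin{proof}
Let $U_N$ be the union of the intervals $|\theta-j|<1/(N+1)$, over those $j$ for which machine $j$ halts on its first $N$ inputs. Apply Theorem~\ref{thm:eff} to $\bigcap_NU_N$. It is classical that neither the set of machines halting on all inputs nor its complement is recursively enumerable.
\end{proof}

\section{Conclusions}

We have shown that the STLC loci of continuous analytic families are exactly the $G_\delta$ sets. For a given number of parameters, all of them arise by moving the actuator of one quadratic system. The general single-input problem raised in \cite{MB} therefore has no solution by rank conditions. By Remark~\ref{rem:rank}, the same holds for any number of inputs once the rank of underactuation is large. Conservation of energy and volume by the quadratic part does not change this.

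The dimensions produced by the construction are very large, and we have not tried to reduce them. Our results thus leave room for exact criteria in low dimension or low rank of underactuation, and it would be interesting to find the smallest rank at which such criteria cease to exist. The construction also relies on the linear part of the drift. We do not know which loci occur for homogeneous quadratic systems with several inputs.

\begin{thebibliography}{99}
\bibitem{Ad} A.~Adler, \emph{Some recursively unsolvable problems in analysis}, Proc. Amer. Math. Soc., 22 (1969), pp.~523--526.
\bibitem{Ag} A.~A. Agrachev, \emph{Is it possible to recognize local controllability in a finite number of differentiations?}, in Open Problems in Mathematical Systems and Control Theory, Springer, 1999, pp.~15--18.
\bibitem{AG} A.~A. Agrachev and R.~V. Gamkrelidze, \emph{Local controllability and semigroups of diffeomorphisms}, Acta Appl. Math., 32 (1993), pp.~1--57.
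\bibitem{Agu} C.~O. Aguilar, \emph{Local controllability of control-affine systems with quadratic drift and constant control-input vector fields}, in Proc. 51st IEEE Conference on Decision and Control, 2012.
\bibitem{BM18} K.~Beauchard and F.~Marbach, \emph{Quadratic obstructions to small-time local controllability for scalar-input systems}, J. Differential Equations, 264 (2018), pp.~3704--3774.
\bibitem{BM22} K.~Beauchard and F.~Marbach, \emph{A unified approach of obstructions to small-time local controllability for scalar-input systems}, arXiv:2205.14114.
\bibitem{BMq} K.~Beauchard and F.~Marbach, \emph{Some quartic control results for scalar-input systems}, arXiv:2608.28582.
\bibitem{BMh} K.~Beauchard and F.~Marbach, \emph{Factor-parity Hall sets and controllability}, arXiv:2609.04056.
\bibitem{Gr} K.~A. Grasse, \emph{On the relation between small-time local controllability and normal self-reachability}, Math. Control Signals Systems, 5 (1992), pp.~41--66.
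\bibitem{JK} V.~Jurdjevic and I.~Kupka, \emph{Polynomial control systems}, Math. Ann., 272 (1985), pp.~361--368.
\bibitem{Ka} M.~Kawski, \emph{The complexity of deciding controllability}, Systems Control Lett., 15 (1990), pp.~9--14.
\bibitem{Ke} E.~H. Kerner, \emph{Universal formats for nonlinear ordinary differential systems}, J. Math. Phys., 22 (1981), pp.~1366--1371.
\bibitem{KN} M.~I. Krastanov and M.~N. Nikolova, \emph{On the small-time local controllability}, Systems Control Lett., 177 (2023).
\bibitem{Kr} A.~J. Krener, \emph{A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems}, SIAM J. Control, 12 (1974), pp.~43--52.
\bibitem{Ku} M.~Ku\'s, \emph{Integrals of motion for the Lorenz system}, J. Phys. A, 16 (1983), pp.~L689--L691.
\bibitem{Ma} Yu.~V. Matiyasevich, \emph{Hilbert's Tenth Problem}, MIT Press, 1993.
\bibitem{MBB} J.~Melody, T.~Ba\c{s}ar, and F.~Bullo, \emph{On nonlinear controllability of homogeneous systems linear in control}, IEEE Trans. Automat. Control, 48 (2003), pp.~139--143.
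\bibitem{Mn} N.~E. Mn\"ev, \emph{The universality theorems on the classification problem of configuration varieties and convex polytopes varieties}, in Lecture Notes in Math. 1346, Springer, 1988, pp.~527--543.
\bibitem{MB} M.~R. Mouyebe and A.~M. Bloch, \emph{On the local controllability of a class of quadratic systems}, arXiv:2410.04770.
\bibitem{Ri} D.~Richardson, \emph{Some undecidable problems involving elementary functions of a real variable}, J. Symbolic Logic, 33 (1968), pp.~514--520.
\bibitem{So} E.~D. Sontag, \emph{Controllability is harder to decide than accessibility}, SIAM J. Control Optim., 26 (1988), pp.~1106--1118.
\bibitem{Su83} H.~J. Sussmann, \emph{Lie brackets and local controllability: a sufficient condition for scalar-input systems}, SIAM J. Control Optim., 21 (1983), pp.~686--713.
\bibitem{Su87} H.~J. Sussmann, \emph{A general theorem on local controllability}, SIAM J. Control Optim., 25 (1987), pp.~158--194.
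\bibitem{SJ} H.~J. Sussmann and V.~Jurdjevic, \emph{Controllability of nonlinear systems}, J. Differential Equations, 12 (1972), pp.~95--116.
\end{thebibliography}
\end{document}
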